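# Mixing Cooperation and Competition Can Cause the Tragedy of the Commons in Mean Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed mean field games combine competition and cooperation, either within each agent (selfishness level $\lambda$) or across the population (proportion $p$ of selfish agents). In the fisheries model of Dayanıklı and Laurière, simulations show the fish stock rising steadily with the level of cooperation. We prove that this can fail by the largest possible margin. For every $\varepsilon>0$ we construct a fishery, with steep demand and small effort costs, whose long-run stock is at least $1-\varepsilon$ of the carrying capacity under full competition and under full cooperation. For intervals of small $\lambda$ and $p$, the same fishery has mixed equilibria on all long horizons, and all of them have long-run stock at most $\varepsilon$. As in the original model, the price is affine and unconstrained. It is negative during part of the depletion.

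We also determine what almost complete individual altruism guarantees, uniformly in the costs. If the normalized slope $\beta$ of the price is at most $2$, every long-run stock is at least $(1-\lambda^{1/3})/2$ for $\lambda<1/2$. If $\beta>2$, the worst case tends to $(1-\sqrt{1-2/\beta})/2$ as $\lambda\downarrow0$, although it is at least $(1+\sqrt{1-2/\beta})/2$ at $\lambda=0$.

## 1 Introduction

### 1.1 Background

Since Gordon (1954) and Hardin (1968), the depletion of common pool resources has been attributed to users who ignore their effect on one another. Mean field games (MFG), due to Lasry and Lions (2007) and Huang et al. (2006), describe large populations of such users. Mean field control (MFC) describes a population that cooperates fully.

Dayanıklı and Laurière (2025) study two models between these extremes. In the *mixed individual* (MI) model, every agent is selfish to a degree $\lambda$. In the *mixed population* (MP) model, a proportion $p$ of the agents is selfish and the others cooperate. For a fishery, they prove existence and uniqueness of equilibria on short horizons. In their experiments the stock moves monotonically from its MFG level to its MFC level as $\lambda$ or $p$ decreases.

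How much of this picture holds for all parameters? A modest version would be that a mixed population treats the resource no worse than the worse of the two pure populations. Another would be that an almost fully cooperative population keeps the stock healthy. We show that both statements are false in the same fisheries model. For the second, we find the exact threshold at which it fails in the MI model.

### 1.2 Literature review

Carmona et al. (2023) introduced $\lambda$-interpolated games, without a resource, and gave conditions for existence, uniqueness and continuity in $\lambda$. Dayanıklı and Laurière (2024) solved linear-quadratic MI and MP models, and Cao et al. (2026) studied how to learn the altruism level from observations.

Long-time results are available for spatial harvesting models with purely competitive or purely cooperative agents. Kobeissi et al. (2024) exhibited a tragedy of the commons in such a game. Lamonaca et al. (2026a, b) proved non-uniqueness for the stationary cooperative system and gave a criterion for convergence to the stationary state in the competitive one. Aihara and Makida (2026) proved a local turnpike property. We are not aware of a published result on the long-run stock in the mixed models.

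The economic ingredients of our example have precedents. Copes (1970) studied the consequences of the fact that one catch can be sustained by two different stocks. Mason and Polasky (1994) showed that an incumbent may deplete a commons to deter entry. In congestion games, altruism can raise the social cost (Caragiannis et al. 2010, Brown 2021). In our example nobody moves first, all fishers have the same costs, and the conclusion concerns every equilibrium of a dynamic game.

The existence proof borrows two classical ideas. One is the construction of connecting orbits by minimization, as in Rabinowitz (1989). The other is that a minimizer becomes unique and nondegenerate when an initial piece is removed. It goes back to Jacobi and was used for potential MFGs by Briani and Cardaliaguet (2018). We prove the versions that we need.

### 1.3 Contributions and paper outline

We make three contributions. First, for $\lambda<1/2$ we bound the long-run stock of every MI equilibrium, and we compute it when $\beta\le2$ (Theorem 1). Second, for $\beta>2$, small effort costs, suitably small $\lambda$ and $p$, and suitable initial data, we construct MI and MP equilibria on all long horizons (Theorem 2). The cooperative problem is not convex, so this requires a proof of global optimality. Third, we combine these results into a fishery that only the mixed populations deplete (Theorem 3), and into a sharp guarantee for almost complete altruism (Corollary 1).

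Section 2 presents the models. Section 3 studies the long-run stock, and Section 4 gives the example. The longer proofs are in the appendices.

## 2 Mixed mean field fisheries models

### 2.1 Fisheries model

We use the model of Dayanıklı and Laurière (2025, Section 4). It has reproduction rate $r$, carrying capacity $\mathcal K$, fleet size $q$, and price $p_0-p_1h$ when the total catch is $h$. We measure time in units of $1/r$, stock in units of $\mathcal K$, effort in units of $r/q$, and running cost in units of $p_0\mathcal Kr/q$. These five parameters then reduce to
$$\beta=p_1r\mathcal K/p_0>0.$$
The experiments in that paper have $\beta=3/8$.

A fisher's effort follows $dX_t=\alpha_t\,dt+\sigma\,dW_t$. The control $\alpha$ is square-integrable and progressively measurable, and $X_0\in L^2$ has mean $x_0$. Under a total effort $x$, the stock solves
$$\dot K=K(1-K-x),\qquad K_0=\rho\in(0,1].\tag{1}$$
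For constants $c_1,c_2,c_3>0$, the fisher minimizes
$$\mathbb E\int_0^T\Big(c_1X_t+\frac{c_2}2X_t^2+\frac{c_3}2\alpha_t^2-X_t\,\Pi(K_t,x_t)\Big)dt,\qquad \Pi(K,x)=K(1-\beta Kx).\tag{2}$$

The models differ in how she perceives $x$.

- In the MI model, $x=z+\theta\,\mathbb E[X]$ with $\theta=1-\lambda$. She takes $z$ as given, and in equilibrium $z=\lambda\,\mathbb E[X]$.
- In the MP model, a cooperative fisher perceives $x=z+\theta\,\mathbb E[X]$ with $\theta=1-p$. Here $z$ is $p$ times the mean effort of the non-cooperative fishers, who take $x$ as given.

The MFG is the case $\lambda=1$ or $p=1$, and the MFC is the case $\lambda=0$ or $p=0$. Both groups always have the same costs and the same initial law.

### 2.2 Equilibrium characterization

For $\theta>0$, set $a=c_2/\theta$, $b=c_3/\theta$, $\Gamma(y)=c_1y+\frac a2y^2$, and
$$J(x;z)=\int_0^T\Big(\Gamma(x-z)+\frac b2(\dot x-\dot z)^2-(x-z)\Pi(K,x)\Big)dt,\tag{3}$$
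where $K$ solves (1).

**Lemma 1 (Reduction to mean efforts).** *For $\theta>0$, equilibria correspond to pairs $(x,z)$ such that $x$ minimizes $J(\cdot\,;z)$ over $\{x\in H^1(0,T):x(0)=x_0\}$, and such that $z=\lambda x$ in the MI model, or*
$$c_3\ddot z=c_2z+p\big(c_1-\Pi(K,x)\big),\qquad z(0)=px_0,\quad\dot z(T)=0\tag{4}$$
*in the MP model. MFG equilibria correspond to solutions of (1) and (4) with $p=1$ and $z=x$.*

*Proof.* Write $X=\mathbb E[X]+X^\circ$ and $\alpha=\mathbb E[\alpha]+\alpha^\circ$. The cost (2) is the cost of the means plus $\frac12\mathbb E\int_0^T(c_2|X^\circ|^2+c_3|\alpha^\circ|^2)\,dt$. The second part is a linear-quadratic regulator. Its unique optimal control is centered and does not involve the other agents. The first part, multiplied by $\theta$, is (3). For a non-cooperative fisher the first part is strictly convex and quadratic, and (4) is $p$ times its Euler–Lagrange equation. ∎

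### 2.3 Steady states

Let $g(K)=K(1-K)$, and let $h=Kx$ be the catch. Total revenue is
$$x\,\Pi(K,x)=R(h):=h(1-\beta h)=\frac1{4\beta}-\beta(h-h^*)^2,\qquad h^*=\frac1{2\beta}.$$
A constant effort $\xi<1$ sustains the stock $1-\xi$ and the catch $g(\xi)$. The revenue per unit of effort is then
$$A(\xi)=(1-\xi)\big(1-\beta g(\xi)\big),\qquad A'(\xi)=-1-\beta(1-\xi)(1-3\xi).$$
We set
$$k=\tfrac12\Big(1-\sqrt{(1-2/\beta)^+}\Big),\qquad m=1-k.$$
For $\beta\le2$ we have $k=m=1/2$. For $\beta>2$ we have $km=h^*$, and two steady states $(K,x)$ maximize revenue: the *abundant* state $S^+=(m,k)$ and the *depleted* state $S^-=(k,m)$.

We write $\langle f\rangle=\frac1T\int_0^Tf\,dt$.

**Definition 1 (Long-run stock).** A long-run stock $K_\infty$ is any limit of $\langle K\rangle$ along a sequence of equilibria with $T\to\infty$, all other parameters being fixed.

## 3 Long-run stock in the mixed individual model

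**Theorem 1 (Long-run stock for MI).** *Let $0\le\lambda<1/2$. For any costs and initial data, every long-run stock $K_\infty$ of the MI model has the following properties.*

*(a) If $\lambda=0$, then $K_\infty\ge1-k$.*

*(b) In all cases, $K_\infty\ge k-\frac12\lambda^{1/3}$.*

*(c) If $\beta\le2$, then $K_\infty=1-\xi_\lambda$, where $\xi_\lambda$ is the unique solution in $(-\infty,1)$ of*
$$c_1+c_2\xi=A(\xi)+(1-\lambda)\,\xi A'(\xi).\tag{5}$$
*If moreover $c_1<1$, then $1-\xi_\lambda$ is strictly decreasing in $\lambda$.*

*(d) If $\beta>2$ and $c_1+c_2m\le\lambda k/2$, then $K_\infty\le k$.*

The proof is in Appendix A.2. The theorem applies to whatever equilibria exist and does not assert existence.

Part (c) confirms the simulated monotonicity in the long run, for $\beta\le2$ and $\lambda<1/2$. Parts (a) and (d) show what changes for $\beta>2$. The states $S^+$ and $S^-$ have the same catch and the same price $1/2$. A fully cooperative population prefers $S^+$, which needs less effort. But an outside effort $z$ collects the revenue $zK/2$, and this loss is smaller at $S^-$. When effort is cheap, a small $z$ is enough to reverse the preference.

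## 4 A tragedy that needs both cooperation and competition

### 4.1 Mean field game and control fisheries model

When demand is steep, competitive fishers do not deplete an abundant stock, because a large catch destroys the price.

**Proposition 1 (Pure populations).** *Let $0<\varepsilon\le1/4$, $\beta\ge4/\varepsilon$, $c_1\le1/2$, $c_3=1$, $\rho\ge1-\varepsilon$ and $0\le x_0<\varepsilon$. For every $T$, the MFC has an optimal control, the MFG has an equilibrium, and every MFG equilibrium satisfies $K_t\ge1-\varepsilon$ on $[0,T]$.*

The proof is in Appendix C.

### 4.2 Mixed individual and mixed population fisheries models

**Theorem 2 (Existence and depletion).** *Let $\beta>2$, $\eta>0$ and $M=5/k^2$. There are initial data $(\rho,x_0)\in(0,1)^2$ within distance $\eta$ of $S^+$, and $\delta_0>0$, with the following property. Let $0<\delta<\delta_0$ and*
$$c_1=c_2=\delta,\qquad c_3=1,\qquad\lambda\in[M\delta,2M\delta],\qquad p\in[M\delta^2,2M\delta^2].$$

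*(i) For every $T\ge\delta^{-2}$, the MI model and the MP model each have an equilibrium.*

*(ii) Every long-run stock is at most $k$ in the MI model and at most $2k$ in the MP model.*

*Proof sketch.* Part (i) is proved in Appendix B, in two steps.

**Step 1:** For $\delta=0$, the cost is an energy that vanishes at $S^+$ and $S^-$. We take a cheapest path from a neighborhood of $S^+$ to $S^-$ and choose $(\rho,x_0)$ shortly after its start. The rest of the path is then a unique and nondegenerate minimizer among the paths that end at $S^-$.

**Step 2:** For $\delta>0$, staying near $S^+$ costs of order $\delta$ per unit of time. On long horizons, every global best response is therefore close to the path of Step 1. There the cost is strongly convex, uniformly in $T$, and a contraction gives the equilibrium.

Part (ii) follows from Theorem 1(d) for MI, since $c_1+c_2m\le2\delta\le\lambda k/2$. For MP it is proved in Appendix A.3. ∎

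### 4.3 Main results

**Theorem 3 (Mixing can cause the tragedy).** *Let $0<\varepsilon\le1/4$ and $\beta\ge4/\varepsilon$. There are costs $c_1,c_2,c_3>0$, initial data with $\rho>1-\varepsilon$, and nondegenerate intervals $I_{\rm MI},I_{\rm MP}\subset(0,1/2)$ such that:*

*(i) the MFG has an equilibrium for every $T$, and every equilibrium has $K_t\ge1-\varepsilon$ at all times;*

*(ii) the MFC has an optimal control for every $T$, and every long-run stock is at least $1-\varepsilon$;*

*(iii) for $\lambda\in I_{\rm MI}$ and $p\in I_{\rm MP}$, the MI and MP models have equilibria for all large $T$, and every long-run stock is at most $\varepsilon$.*

*Proof.* Since $km=1/(2\beta)$ and $m\ge1/2$, we have $k\le\varepsilon/4$. Apply Theorem 2 with $\eta=k/2$ and a small $\delta$. This gives (iii), with $\rho>1-\varepsilon$ and $0<x_0<\varepsilon$. Proposition 1 and Theorem 1(a) give (i) and (ii). ∎

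Let $\underline K(\lambda,\beta)$ be the infimum of the long-run stocks of the MI model over all costs and initial data. This is the stock that the altruism level $1-\lambda$ guarantees.

**Corollary 1 (Sharp guarantee).** *If $\beta\le2$, then $\liminf_{\lambda\downarrow0}\underline K(\lambda,\beta)\ge1/2$. If $\beta>2$, then*
$$\lim_{\lambda\downarrow0}\underline K(\lambda,\beta)=\frac{1-\sqrt{1-2/\beta}}2,\qquad\text{whereas}\qquad\underline K(0,\beta)\ge\frac{1+\sqrt{1-2/\beta}}2.$$

*Proof.* The lower bounds are Theorem 1(a) and (b). The upper bound is Theorem 2 with $\delta=\lambda/M$. ∎

**Remark 1.** The model constrains neither the price nor the effort to be nonnegative. In Theorem 3 the price is negative when the stock falls through $1/2$, since the catch is then at least $1/4$. The jump in Corollary 1 also occurs with positive prices: for $\beta$ close to $2$, our equilibria have positive price and positive total effort at all times (Remark 2).

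## 5 Conclusion

In the mixed fisheries models, the two pure populations give no lower bound on the stock left by a mixed one. With steep demand and cheap effort, a small selfish component can make cooperators deplete a resource that both pure populations preserve. In the MI model, almost complete altruism guarantees about half of the carrying capacity exactly when $\beta\le2$.

Several questions remain. Our example uses small $\lambda$ and $p$, and $\delta_0$ comes from a compactness argument. We have not treated the long-run stock for $1/2\le\lambda<1$. It would also be useful to know how large the gap in Theorem 3 can be when prices and efforts must be nonnegative.

## A Proofs for the long-run stock

In this appendix, $o(1)$ refers to $T\to\infty$ with all other parameters fixed.

### A.1 A deviation to constant total effort

**Lemma 2.** *If $x$ minimizes $J(\cdot\,;z)$, then for every $\xi<1$,*
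$$\frac{J(x;z)}T\le\Big\langle\Gamma(\xi-z)+\frac b2\dot z^2\Big\rangle-(\xi-\langle z\rangle)A(\xi)+o(1)\big(1+\langle z^2+\dot z^2\rangle\big).\tag{6}$$

*Proof.* Let $\tilde x$ move affinely from $x_0$ to $\xi$ on $[0,1]$ and then stay constant. Its stock $\tilde K$ converges exponentially to $1-\xi$. Hence $\tilde x-\xi$, $\dot{\tilde x}$ and $\Pi(\tilde K,\tilde x)-A(\xi)$ lie in $L^1\cap L^2(0,\infty)$. Replacing them by zero changes $J(\tilde x;z)$ by at most $C(1+\|z\|_{H^1(0,T)})$. Now divide $J(x;z)\le J(\tilde x;z)$ by $T$. ∎

### A.2 Proof of Theorem 1

**Step 1: Bound on the effort.** With $z=\lambda x$, inequality (6) becomes
$$\begin{aligned}&\frac{\theta^2-\lambda^2}2\big\langle a(x-\langle x\rangle)^2+b\dot x^2\big\rangle+\Gamma(\theta\langle x\rangle)-\theta\langle R(h)\rangle\\&\qquad\le\Gamma(\xi-\lambda\langle x\rangle)-(\xi-\lambda\langle x\rangle)A(\xi)+o(1)\big(1+\langle x^2+\dot x^2\rangle\big).\end{aligned}\tag{7}$$
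Since $\theta>\lambda$ and $R\le1/(4\beta)$, the average $\langle x^2+\dot x^2\rangle$ is bounded. Hence $\|x\|_\infty=O(\sqrt T)$. By (1), $K\le1+\|x\|_\infty$.

**Step 2: We have $\log K_T=o(T)$.** Otherwise $K_T\le e^{-2\gamma T}$ along a subsequence, for some $\gamma>0$. Let $\tau$ be the last time at which $K=e^{-\gamma T}$. By (1), $\int_\tau^Tx\,dt\ge\gamma T$.

Vary $x$ in the direction $\varphi(t)=\min\{1,(t-\tau)^+\}$. The derivative of the stock is $K\psi$, where $\dot\psi=-K\psi-\varphi$ and $\psi=0$ on $[0,\tau]$. In particular $|\psi|\le T$. Every term in the derivative of the revenue contains a factor $K\le e^{-\gamma T}$, and its other factors grow polynomially in $T$. Optimality thus gives
$$\int_\tau^T\big((c_1+c_2x)\varphi+c_3\dot x\dot\varphi\big)dt=o(1).$$
It follows that $\int_\tau^Tx\,dt\le C(1+\|x\|_\infty)=O(\sqrt T)$, a contradiction.

**Step 3: Passage to the limit.** Averaging $\dot K/K$ gives $\langle x\rangle\to\bar x:=1-K_\infty\le1$. Averaging $\dot K$ and using Jensen's inequality gives $\langle h\rangle\le g(\langle K\rangle)+1/T$. The function $h\mapsto R(\min\{h,h^*\})$ is concave, nondecreasing and at least $R$. Therefore
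$$\limsup\langle R(h)\rangle\le\Phi:=R(\min\{g(\bar x),h^*\}).$$
From (7), and by continuity at $\xi=1$,
$$\Gamma(\theta\bar x)-\theta\Phi\le\Psi(\xi):=\Gamma(\xi-\lambda\bar x)-(\xi-\lambda\bar x)A(\xi)\qquad\text{for all }\xi\le1.\tag{8}$$

Suppose $\bar x\notin(k,m)$. Then $g(\bar x)\le h^*$, so the left side of (8) equals $\Psi(\bar x)$. Thus $\bar x$ minimizes $\Psi$ on $(-\infty,1]$. The case $\bar x=1$ is impossible, since then $\Psi'(1)=c_1+c_2+\theta>0$. So $\Psi'(\bar x)=0$, which is equation (5). We note that the right side of (5) equals
$$\lambda A(\xi)+\theta\,(\xi A(\xi))',\qquad\text{with}\quad(\xi A(\xi))'=(1-2\beta g(\xi))(1-2\xi).$$

**Step 4: Conclusion.**

(a) Take $\xi=k$ in (8). Since $\Phi\le kA(k)$, we get $\Gamma(\bar x)\le\Gamma(k)$, so $\bar x\le k$.

(b) Suppose $\bar x=m+d$ with $d>0$. Then (5) holds and its left side is positive. Moreover $1-2\beta g(\bar x)\ge4d^2$, $2\bar x-1\ge2d$ and $A(\bar x)\le1/2$. Hence $8\theta d^3<\lambda/2$. Since $\theta>1/2$, this gives $d<\lambda^{1/3}/2$.

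(c) For $\beta\le2$ the interval $(k,m)$ is empty, so (5) holds. We have $A'\le-1+\beta/3<0$ and
$$(\xi A)''=-2\beta(1-2\xi)^2-2(1-2\beta g)\le0.$$
The right side of (5) is therefore nonincreasing. It equals $1$ at $\xi=0$ and $-\theta$ at $\xi=1$. So there is a unique root, and it is positive when $c_1<1$. For $\xi>0$, the derivative of the right side in $\lambda$ is $-\xi A'(\xi)>0$. Hence the root increases strictly with $\lambda$.

(d) Write $\bar x=m-d$ and take $\xi=m$ in (8). Since $A(m)=k/2$ and $\Phi\le mk/2$,
$$0\ge\Gamma(\theta m-\theta d)-\Gamma(\theta m+\lambda d)+\frac{\lambda kd}2=\Big(\frac{\lambda k}2-c_1-c_2m\Big)d+\frac a2(\theta^2-\lambda^2)d^2.$$
This excludes $d>0$, so $K_\infty=k+d\le k$. ∎

### A.3 Proof of Theorem 2(ii) for the MP model

Write $p=\kappa\delta^2$ with $\kappa\in[M,2M]$. Multiply (4) by $z$ and by $1$, and integrate:
$$p\langle z\Pi\rangle=p\delta\langle z\rangle+\langle\delta z^2+\dot z^2\rangle+\frac{z(0)\dot z(0)}T,\qquad p\langle\Pi\rangle=p\delta+\delta\langle z\rangle+\frac{\dot z(0)}T.\tag{9}$$
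From $K^2=K-h-\dot K$ and $K\le(1+K^2)/2$ we get
$$\int_0^tK^2\le2+t+2\int_0^t|h|.\tag{10}$$

Let $N_T=1+\langle z^2+\dot z^2+(h-h^*)^2\rangle$. By (10) and the Cauchy–Schwarz inequality, $\int_0^1|\Pi|\le C(TN_T)^{3/4}$. Using (4),
$$|\dot z(0)|\le\int_0^1(|\dot z|+|\ddot z|)\le C(TN_T)^{3/4}.$$
So the boundary terms in (9) are $o(1)N_T$.

Apply (6) with $\xi=m$. Use (9), the identity $(x-z)\Pi=R(h)-z\Pi$, and the bound $\Gamma\ge-\delta/2$. This gives
$$\beta\langle(h-h^*)^2\rangle+\Big(\frac1p-\frac1{2\theta}\Big)\langle\delta z^2+\dot z^2\rangle\le\frac\delta2+\Gamma(m)+\Big(\frac k2-\delta-\Gamma'(m)\Big)\langle z\rangle+o(1)N_T.$$
Hence $N_T$ is bounded as $T\to\infty$. Along a subsequence, $\langle z\rangle\to\delta\zeta$ and $\langle(h-h^*)^2\rangle\to s^2$. Dividing by $\delta$ and using $\langle z^2\rangle\ge\langle z\rangle^2$, we obtain
$$\frac{\beta s^2}\delta+\frac{\zeta^2}\kappa\le2+\frac{k\zeta}2+O(\delta)(1+\zeta^2),$$
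where the constant depends only on $\beta$. For small $\delta$ it follows that $\zeta=O(1)$ and $s^2=O(\delta)$.

Now $\Pi=K/2-\beta K(h-h^*)$, and $\limsup\langle K^2\rangle=O(1)$ by (10). The second identity in (9) therefore gives $K_\infty=2\zeta/\kappa+O(\sqrt\delta)$. Consequently
$$K_\infty(K_\infty-k)=\frac4\kappa\Big(\frac{\zeta^2}\kappa-\frac{k\zeta}2\Big)+O(\sqrt\delta)\le\frac85k^2+O(\sqrt\delta).$$
For small $\delta$ the right side is less than $2k^2$, so $K_\infty<2k$. ∎

## B Proofs for existence on long horizons

Fix $\beta>2$. We may assume that $\eta$ is small. The constants $C,c>0$ do not depend on $\delta$ or $T$.

### B.1 The limiting problem

A *path* is a solution $S=(K,x)$ of the differential equation in (1), with $K>0$ and $x\in H^1_{\rm loc}$. We identify it with $u=\log K\in H^2_{\rm loc}$, since $x=1-e^u-\dot u$.

For $\ell$ near $h^*$, let $S^\pm_\ell$ be the steady states near $S^\pm$ with catch $\ell$. Let $u_\ell^\pm$ be the logarithms of their stocks. Define
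$$E_\ell(u;I)=\int_I\Big(\beta(Kx-\ell)^2+\frac12\dot x^2\Big)dt.$$
We omit $\ell$ when $\ell=h^*$, and we omit $I$ when it is the whole domain. The second variation is
$$E''_\ell(u)[\varphi,\varphi]=\int_I\Big(\big(\ddot\varphi+\tfrac d{dt}(e^u\varphi)\big)^2-\dot x\,\tfrac d{dt}(e^u\varphi^2)+Q(\varphi,\dot\varphi)\Big)dt,$$
where $Q$ is a quadratic form whose coefficients are smooth in $(\ell,u,\dot u)$. When $|I|\ge1$ we have $\|\varphi\|_{C^1(I)}\le C\|\varphi\|_{H^2(I)}$. This gives the following regularity property.

**(R)** As a form on $H^2(I)$, $E_\ell''(u)$ is Lipschitz in $(\ell,u)$ on bounded sets for the norm $\|u\|_\infty+\|\dot u\|_{H^1}$, uniformly over $|I|\ge1$.

**Lemma 3 (Paths of small energy).** *Let $\ell$ be near $h^*$ and $1\le|I|\le\infty$. If $E_\ell(u;I)\le c$, then $\|u-u^\pm_\ell\|^2_{H^2(I)}\le CE_\ell(u;I)$ for one choice of sign.*

*Proof.* It suffices to treat $I=[0,1]$. Indeed, a general interval is covered by unit intervals with multiplicity at most two, and the signs agree on intervals that meet.

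Let $s^2=E_\ell(u;I)$ be small and $\xi=x(0)$. Then $|x-\xi|\le\sqrt2\,s$ and $\|Kx-\ell\|_{L^2}\le s$. In particular, the catch over each half of $I$ is $\ell/2+O(s)$.

If $\xi\ge3$, then $\dot K\le-K$. The second half then has at most $3/4$ of the catch of the first, which is impossible. So $\xi<3$.

Since $x$ is positive somewhere, $x\ge-1$. Then $\dot K\le K(2-K)$, which gives $K\le4$ on $[1/2,1]$. The catch on that half forces $x\ge\ell/5$ on $I$.

Dividing the catch by $x$ gives $K=\ell/\xi+O(s)$ in $L^2$. Hence $\dot u=\gamma+O(s)$ in $L^2$, where $\gamma=1-\xi-\ell/\xi$. Each of $[0,1/3]$ and $[2/3,1]$ contains a point where $K=\ell/\xi+O(s)$. Comparing $u$ at these two points gives $\gamma=O(s)$. Thus, uniformly on $I$,
$$x\ge\ell/5,\qquad K=\ell/\xi+O(s),\qquad Kx=\ell+O(s).\tag{11}$$

Finally, $g(\xi)=\ell+O(s)$, and the two roots of $g=\ell$ are simple. So $u-u_\ell^\pm=O(s)$ for one sign. Both $\dot u$ and $\ddot u=-K\dot u-\dot x$ are $O(s)$ in $L^2$. ∎

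The lemma has two consequences. A path of finite energy on $[0,\infty)$ converges to $S^+$ or $S^-$, with $u-u^\pm\in H^2$. Also, applying it to $u^-+s\varphi$ and letting $s\to0$ gives $E''(u^-)[\varphi,\varphi]\ge c\|\varphi\|^2_{H^2(I)}$ for $|I|\ge1$.

Fix a smooth function $\chi$ that vanishes near $0$ and equals $1$ on $[1,\infty)$.

**Lemma 4 (Reference path).** *There is a path $S^*$ on $[0,\infty)$ with $|S^*(0)-S^+|<\eta$ and $u^*-u^-\in H^2$ that has the following properties. Write $E^*=E(u^*)$ and $u^*_\ell=u^*+(u^-_\ell-u^-)\chi$.*

*(a) There is $\nu>0$ such that $E''(u^*;[0,T])[\varphi,\varphi]\ge\nu\|\varphi\|^2_{H^2(0,T)}$ for all large $T$ and all $\varphi$ with $\varphi(0)=\dot\varphi(0)=0$.*

*(b) Let $\ell_n\to h^*$, and let $S_n$ be paths on $[0,T_n]$ starting at $S^*(0)$, with $\limsup E_{\ell_n}(u_n)\le E^*$. Suppose that $S_n(\tau_n)\to S^-$ for some $\tau_n\le T_n$ with $\tau_n\to\infty$. Then $\|u_n-u^*_{\ell_n}\|_{H^2(0,T_n)}\to0$.*

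*Proof.* **Step 1: Construction.** Let $\mathcal N$ be the closed disc of radius $\eta/2$ around $S^+$. A *transition* is a path on $[0,\infty)$ that starts in $\mathcal N$ and converges to $S^-$. Let $E^0<\infty$ be the infimum of $E$ over transitions.

Consider paths that visit $\mathcal N$, converge to $S^-_{\ell_n}$ and have bounded energies $E_{\ell_n}$, where $\ell_n\to h^*$. Restart each one at its last visit to $\mathcal N$. The functions $u_n$ are then bounded in $H^2_{\rm loc}$. A weak limit starts on $\partial\mathcal N$, avoids the interior of $\mathcal N$ and has finite energy. By Lemma 3 it is a transition. Lower semicontinuity gives
$$\liminf E_{\ell_n}(u_n)\ge E^0.\tag{12}$$

Applied to a minimizing sequence, the same argument produces a minimizing transition $S^0$ that starts on $\partial\mathcal N$. Choose a small $t_0>0$ and set $S^*=S^0(t_0+\cdot)$. A path with zero energy on an interval equals $S^+$ or $S^-$ there. Hence $E^*<E^0$.

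**Step 2: Uniqueness.** The integrand of $E$ is $\frac12(\ddot u+e^u\dot u)^2$ plus a smooth function of $(u,\dot u)$. So minimizing transitions are smooth and solve a regular differential equation of order four.

Take any path from $S^*(0)$ that converges to $S^-$ and has energy at most $E^*$. Preceding it by $S^0|_{[0,t_0]}$ gives a minimizing transition. This transition agrees with $S^0$ on $[0,t_0]$, hence everywhere. The path is therefore $S^*$.

**Step 3: Proof of (a).** By (R) and the coercivity at $u^-$, there is $L$ such that $E''(u^*;I)\ge c$ for every interval $I\subset[L,\infty)$ with $|I|\ge1$. For $T\ge L+1$ this gives
$$E''(u^*;[0,T])[\varphi,\varphi]\ge c\|\varphi\|^2_{H^2(0,T)}-C\|\varphi\|^2_{H^1(0,L)}.\tag{13}$$

If (a) fails, there are $T_n\to\infty$ and admissible $\varphi_n$ of unit norm on which the form is at most $1/n$. Let $\varphi\in H^2(0,\infty)$ be a local weak limit. By (13) and compact embedding, $\varphi\neq0$. The tails of the form are nonnegative, so lower semicontinuity on bounded intervals gives $E''(u^*)[\varphi,\varphi]\le0$.

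Regard $S^0$ as a path on $[-t_0,\infty)$, and extend $\varphi$ by zero. The second variation at $S^0$ is nonnegative on $H^2$ functions that vanish with their derivative at $-t_0$. So $\varphi$ minimizes it and solves the Jacobi equation, which is linear of order four. Since $\varphi$ vanishes on $[-t_0,0]$, it vanishes everywhere. This is a contradiction.

**Step 4: Proof of (b).** Let $S$ be a local weak limit of a subsequence. Its energy is at most $E^*$.

Suppose that $S$ converges to $S^+$. Then, for large $n$, $S_n$ visits $\mathcal N$ at a fixed time, hence before $\tau_n$. Replace $u_n$ after $\tau_n$ by a cubic interpolation that reaches the constant $u^-_{\ell_n}$ in unit time. This adds $o(1)$ to the energy. Then (12) gives $E^0\le E^*$, which is false. So $S$ converges to $S^-$, and $S=S^*$ by Step 2.

For each $L$, lower semicontinuity and $\limsup E_{\ell_n}(u_n)\le E^*$ force
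$$E_{\ell_n}(u_n;[0,L])\to E(u^*;[0,L]),\qquad E_{\ell_n}(u_n;[L,T_n])\to E(u^*;[L,\infty)).$$
The first limit gives strong convergence of $\dot x_n$, so $u_n\to u^*$ in $H^2(0,L)$. For large $L$, the second limit and Lemma 3 give
$$\limsup\|u_n-u^-_{\ell_n}\|^2_{H^2(L,T_n)}\le CE(u^*;[L,\infty)).$$
Letting $L\to\infty$ proves (b). ∎

### B.2 Proof of Theorem 2(i)

Take $(\rho,x_0)=S^*(0)$. Write $\lambda=\kappa\delta$ or $p=\kappa\delta^2$, with $\kappa\in[M,2M]$. Here $o(1)$ refers to $\delta\to0$. All estimates are uniform in $\kappa$, in $T\ge\delta^{-2}$, and in the function $w$ below.

**Step 1: The stationary state.** We look for constants $\hat x,\hat z$ with
$$\Gamma'(\hat x-\hat z)=A(\hat x)+(\hat x-\hat z)A'(\hat x),\tag{14}$$
where $\hat z=\kappa\delta\hat x$ for MI and $\hat z=\kappa\delta(A(\hat x)-\delta)$ for MP. At $\delta=0$ the equation is $(\xi A)'=0$, which has the simple root $m$. The implicit function theorem gives a solution $\hat x=m+O(\delta)$. Since $\kappa m\ge\kappa k/2\ge5$, we have $4\delta\le\hat z\le C\delta$.

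Set $\hat K=1-\hat x$, $\ell=\hat K\hat x$ and $\hat\Pi=A(\hat x)$. Then $S^-_\ell=(\hat K,\hat x)$ and $S^+_\ell=(\hat x,\hat K)$.

**Step 2: Rewriting the cost.** Let $z=\hat z+w$ with $\|w\|_{H^1(0,T)}\le\delta^{2/3}$. Define
$$\begin{aligned}B(K,x)&=\Gamma(x-\hat z)-\Gamma(\hat x-\hat z)+\hat z(\Pi-\hat\Pi)-R'(\ell)(h-\ell)+VK(1-K-x),\\D(K,x)&=\Pi-\hat\Pi-a(x-\hat x).\end{aligned}$$
By (14), the derivative of $B$ along the line $K+x=1$ vanishes at $S_\ell^-$. We choose the constant $V$ so that $\nabla B(S^-_\ell)=0$. Then $V=O(\delta)$, and $B$ is a polynomial with coefficients $O(\delta)$.

By (1), $J(x;z)$ differs from the following functional only by terms independent of $x$:
$$F(u;w)=\int_0^T\Big(\beta(h-\ell)^2+\frac b2(\dot x-\dot w)^2+B+wD\Big)dt-V(K_T-\rho).$$

**Step 3: A global lower bound.** Let $G=(g(K)-\ell)^2+(h-\ell)^2$, and let $U^\pm$ be small fixed discs around $S^\pm$. We claim that for all $K>0$, $x\in\mathbb R$ and $|w|\le C\delta^{2/3}$,
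$$B+wD\ge c\delta\,\mathbf 1_{U^+}-C\delta^{2/3}G-Cw^2/\delta.\tag{15}$$
There are three regions.

- On $U^-$ we have $G\ge c|S-S^-_\ell|^2$, because $(K,x)\mapsto(g(K),Kx)$ is a local diffeomorphism at $S^-$. Hence $|B|\le C\delta G$ and $|wD|\le C\delta G+w^2/\delta$.
- At the abundant state, $B(S^+_\ell)=\frac12(m-k)(\hat z-3\delta)+O(\delta^2)$. Since $\hat z\ge4\delta$ and $|\nabla B|\le C\delta$, we have $B\ge2c\delta$ on $U^+$. There we also have $|wD|\le c\delta+Cw^2/\delta$.
- Outside both discs $G\ge c$, so $1+K^2+h^2\le CG$ and $|\Pi|\le CG$. Moreover $\Gamma(x-\hat z)-aw(x-\hat x)\ge-C\delta$ for every $x$. Hence $B+wD\ge-C(\delta+|w|)G$.

This proves (15). Next, $h-\ell=g(K)-\ell-\dot K$ gives
$$\int_0^T(h-\ell)^2dt\ge\int_0^T(g(K)-\ell)^2dt-2\int_\rho^{K_T}(g(s)-\ell)\,ds.$$
The last term, with its sign, is at least $K_T-C$. Hence $K_T+\int_0^TG\,dt\le C(1+E_\ell(u))$. Combining this with (15) and $b\ge1$, we obtain for every admissible path
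$$F(u;w)\ge(1-C\delta^{2/3})E_\ell(u)+c\delta\,\big|\{t:S_t\in U^+\}\big|-C\delta^{1/3}.\tag{16}$$

**Step 4: The best response.** Consider admissible $u$ with $\|u-u_\ell^*\|_{H^2}\le1$. On this set $\|S-S_\ell^-\|_{H^1}\le C$. The functions $B$, $\nabla B$ and $D$ vanish at $S^-_\ell$, so $F(\cdot\,;w)-E_\ell$ is $O(\delta^{2/3})$ in $C^2$ norm there. By (R) and Lemma 4(a), there is a fixed $r_0>0$ such that, for small $\delta$,
$$F''(u;w)\ge\nu/2\qquad\text{whenever }\|u-u^*_\ell\|_{H^2}\le r_0.\tag{17}$$
By dominated convergence we also have $F(u^*_\ell;w)\le E^*+o(1)$.

By (16) and weak lower semicontinuity, $F(\cdot\,;w)$ has a global minimizer. Every minimizer satisfies $E_\ell(u)\le E^*+o(1)$ and spends a time $O(1/\delta)$ in $U^+$.

The interval $[T/2,T]$ contains at least $\delta^{-2}/3$ disjoint unit intervals. Only $O(1/\delta)$ of them carry energy more than $\delta$, and only $O(1/\delta)$ are spent entirely in $U^+$. On any other one, Lemma 3 gives $|S-S^-_\ell|\le C\sqrt\delta$.

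Lemma 4(b) therefore applies to any sequence of minimizers with $\delta\to0$. So for small $\delta$, every global minimizer lies in the interior of the ball in (17). The minimizer $u[w]$ is thus unique.

On that ball, $\|F'(u;w)-F'(u;\tilde w)\|\le C\|w-\tilde w\|_{H^1}$. By (17),
$$\|u[w]-u[\tilde w]\|_{H^2}\le C\|w-\tilde w\|_{H^1}.$$
Hence the maps $w\mapsto x[w]-\hat x\in H^1$ and $w\mapsto\Pi[w]-\hat\Pi\in L^2$ are bounded by $C$ and are $C$-Lipschitz.

**Step 5: The fixed point.** For MI, the condition $z=\lambda x$ reads $w=\lambda(x[w]-\hat x)$. The right side has norm and Lipschitz constant $O(\delta)$. It is therefore a contraction of the ball $\|w\|_{H^1}\le\delta^{2/3}$.

For MP, condition (4) reads $w=v$, where
$$\ddot v=\delta v-p(\Pi[w]-\hat\Pi),\qquad v(0)=px_0-\hat z,\quad\dot v(T)=0.$$
Write $v=v^0+v^1$, with
$$v^0(t)=v(0)\,\frac{\cosh(\sqrt\delta\,(T-t))}{\cosh(\sqrt\delta\,T)}.$$
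The function $v^0$ does not depend on $w$, and $\|v^0\|_{H^1}=O(\delta^{3/4})$. Multiplying the equation for $v^1$ by $v^1$ gives
$$\|v^1\|_{H^1}\le\frac p\delta\,\|\Pi[w]-\hat\Pi\|_{L^2}=O(\delta),$$
and the same estimate applies to differences. So $w\mapsto v$ is a contraction of the same ball.

In both models, the fixed point is an equilibrium by Lemma 1. ∎

**Remark 2.** As $\beta\downarrow2$, the states $S^\pm$ merge, and cubic interpolation shows that $E^0\to0$. The constants in (11) are uniform for $\beta\in(2,3]$. Our equilibria satisfy $E_\ell(u)\le E^0+o(1)$. Hence, for $\beta$ close to $2$ and $\delta$ small, their total effort is positive and their price is close to $1/2$ at all times.

## C Proofs for the pure populations

We prove Proposition 1.

**Step 1: Existence.** Since $R\le1/(4\beta)$, the functional $J(\cdot\,;0)$ is coercive on $H^1(0,T)$. It is weakly lower semicontinuous, so the MFC has an optimal control.

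For the MFG, take a continuous $x$ with values in $[0,\varepsilon]$. Its stock stays in $[1-\varepsilon,1]$. Let $v$ solve
$$\ddot v=(c_2+\beta K^2)v+c_1-K,\qquad v(0)=x_0,\quad\dot v(T)=0.$$
The right side is negative at $v=0$ and positive at $v=\varepsilon$. The maximum principle gives $0\le v\le\varepsilon$. The map $x\mapsto v$ is continuous and compact, so Schauder's theorem gives an equilibrium.

**Step 2: Every equilibrium has $x\le\varepsilon$.** An MFG equilibrium satisfies
$$\ddot x=c_1+c_2x+K(\beta Kx-1),\qquad\dot x(T)=0.$$
Suppose that $x$ first reaches $\varepsilon$ at a time $s<T$. Then $K_s\ge1-\varepsilon$, $\dot x(s)\ge0$ and $\ddot x(s)>0$. Let $t_1\in(s,T]$ be the first later zero of $\dot x$.

On $[s,t_1]$ the effort increases. The function $y=K+x-1$ solves $\dot y=-Ky+\dot x$ with $y(s)\ge0$, so $K\ge1-x$ there. We follow $x$ through three ranges, using $\beta\ge4/\varepsilon\ge16$.

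- While $\varepsilon\le x\le1/2$, we have $K\ge1/2$ and $\ddot x\ge\beta x/8$. So $x$ reaches $1/2$ before $t_1$, with $\dot x^2\ge\frac\beta8(\frac14-\varepsilon^2)\ge\frac38$.
- While $1/2\le x\le2$, we have $\ddot x\ge-1/(4\beta x)\ge-1/32$. So $x$ reaches $2$ before $t_1$, with $\dot x^2\ge\frac38-\frac3{32}>\frac14$.
- Once $x\ge2$, we have $\dot K\le-K$ and $\ddot x\ge-K\mathbf 1_{\{K\le1/(2\beta)\}}$. So $\dot x$ decreases by at most $1/(2\beta)<1/2$ in total.

Thus $\dot x(t_1)>0$, a contradiction. Hence $x\le\varepsilon$ on $[0,T]$, and (1) gives $K\ge1-\varepsilon$. ∎
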